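\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\inst}{\operatorname{inst}}
\newcommand{\cA}{\mathcal{A}}

\title{Pulling Rank: The Cost of Proportionality\\ for Committee Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose $n$ voters rank $m$ alternatives and a committee of size $k$ must be chosen. The \emph{instability} of a committee is the largest fraction of voters who prefer one outside alternative to all of its members. Every election has a committee of instability $O(1/k)$, and every election has a committee satisfying the proportionality axiom Rank-PJR+. Zilberstein, Martins, and Berker found by computer that imposing Rank-PJR+ leaves the optimal worst-case instability unchanged for $m\le 6$, and asked whether this holds in general.

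We show that it does not, and determine the loss up to a constant factor for all $m>k$. Under Rank-PJR+, Rank-JR, or rank-priceability, with the standard Hare quota, the optimal worst-case instability is $\Theta(\min\{1,\sqrt{m-k}/k\})$. With $m$ unrestricted, it therefore does not tend to zero as the committee grows. With the Droop quota, for every $k\ge2$, there are elections in which 99\% of the voters prefer the Condorcet winner to every member of every Rank-JR committee. In contrast, we prove that Dummett's proportionality for solid coalitions is always compatible with instability $O(\log k/k)$. In particular, some Condorcet winning set satisfies it whenever $k\ge5$ (Hare quota) or $k\ge7$ (Droop quota).
\end{abstract}

\section{Introduction}\label{sec:intro}

A committee elected from ranked ballots is commonly asked to meet two demands. It should be \emph{proportional}, so that large groups with similar preferences obtain their share of the seats. It should also be \emph{stable}, so that no large group prefers a single loser to all of the winners. The two demands are close in spirit, and each is known to be attainable on its own.

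The study of stability starts from Condorcet's paradox, which shows that a single winner may be opposed by almost everyone. Larger committees escape the paradox. Five alternatives always suffice for a \emph{Condorcet winning set (CWS)}, a committee against which every outsider is supported by less than half of the voters~\cite{ELS,SNL}. More generally, $k$ alternatives suffice to hold every outsider to a $4.911/k$ fraction~\cite{CRW,SNL}.

The classical notion of proportionality is Dummett's \emph{proportionality for solid coalitions (PSC)}~\cite{Dummett}, which protects groups that agree exactly on a set of top alternatives. Brill and Peters~\cite{BP} introduced the stronger axiom \emph{Rank-PJR+}, which also protects groups that merely share an alternative among their top $r$ choices. It too can always be satisfied.

Can one committee meet both demands? Zilberstein, Martins, and Berker~\cite{ZMB} investigated this with mixed-integer programming. For all $k<m\le6$, they found that the best stability guarantee is the same with and without Rank-PJR+, and they asked whether the axiom is always free in this sense. There is a good reason to expect so. The basic case of Rank-PJR+, called \emph{Rank-JR}, is itself a weak form of stability: it holds as soon as every outsider has the support of less than a $1/k$ fraction of the voters.

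Nevertheless, enforcing this weak form of stability exactly can rule out approximate stability altogether. Table~\ref{tab:example} shows a small instance.

\begin{table}[t]
\centering
\caption{An election with 299 voters and $k=2$, so that the Droop quota is 100. Each $*$ is a different alternative, and the ballots are completed arbitrarily. Alternative $c$ is the Condorcet winner. Every committee that satisfies Rank-JR with this quota omits $c$, and at least 297 voters prefer $c$ to both of its members (Theorem~\ref{thm:droop}).}
\label{tab:example}
\begin{tabular}{c|ccccc}
rank & 99 voters & 1 voter & 99 voters & 1 voter & 99 voters\\
\hline
1 & $b_1$ & $*$ & $*$ & $*$ & $*$\\
2 & $c$ & $*$ & $*$ & $*$ & $*$\\
3 & $a_1$ & $a_1$ & $*$ & $*$ & $*$\\
4 & & $b_2$ & $b_2$ & $*$ & $*$\\
5 & & $c$ & $c$ & $*$ & $*$\\
6 & & & $a_2$ & $a_2$ & $*$\\
7 & & & & $d$ & $d$\\
8 & & & & $c$ & $c$
\end{tabular}
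\end{table}

\paragraph{Our contributions}

We answer the question of~\cite{ZMB} in the negative, and determine the quantity they computed, up to a constant factor, for every $m>k$. With the Hare quota $n/k$, the optimal worst-case instability under Rank-JR, Rank-PJR+, or rank-priceability is
\[
\Theta\Bigl(\min\Bigl\{1,\frac{\sqrt{m-k}}{k}\Bigr\}\Bigr)
\]
(Theorem~\ref{thm:main}), compared with $\Theta(1/k)$ when no axiom is imposed. The upper bound holds for \emph{every} committee satisfying one of these axioms, so choosing carefully among them improves the worst case by at most a constant factor. For every even $k$, there is an election in which each Rank-JR committee is opposed by at least a quarter of the voters (Corollary~\ref{cor:explicit}).

We then vary the quota. With the Droop quota, Rank-JR permits no nontrivial stability guarantee for any $k\ge2$, even in elections that have a Condorcet winner (Theorem~\ref{thm:droop}). With the relaxed quota $n/(k+1-s)$, for an integer $1\le s\le k$ and unrestricted $m$, the optimal guarantee is $\Theta(1/s)$, regardless of $k$ (Theorem~\ref{thm:tradeoff}). Thus the seats committed to rank-based proportionality improve worst-case stability by at most a constant factor, however many there are.

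Finally, we show that classical proportionality has no such conflict. For $k\ge2$, every election has a Hare-PSC committee of instability at most $1-(k-1)/k^{k/(k-1)}=O(\log k/k)$ (Theorem~\ref{thm:psc}). This is the bound from which Song, Nguyen, and Lin~\cite{SNL} derive their five-alternative theorem, so that theorem remains true when Hare-PSC is required. With the Droop quota, the bound grows by at most $1/(k+1)$.

\section{Related work}\label{sec:related}

\paragraph{Stable committees}
Condorcet winning sets are due to Elkind, Lang, and Saffidine~\cite{ELS}. Aziz et al.~\cite{AEFLS} studied the version in which the threshold is one quota, under the name \emph{local stability}, and showed that it cannot always be met. Jiang, Munagala, and Wang~\cite{JMW} proved the first $O(1/k)$ bound, and the constant was improved in~\cite{CLRVW,SNL}; see~\cite{CRW} for an exposition. None of these guarantees imposes a proportionality axiom. Our proof of Theorem~\ref{thm:psc} follows the plan of~\cite{SNL}, which is to find a distribution by a fixed-point argument and then sample from it. What we add is a fixed point that splits into one distribution per seat, each respecting the demand of a solid coalition.

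\paragraph{Proportionality and its compatibility with other axioms}
The rank-based axioms come from Brill and Peters~\cite{BP}, who showed that the expanding approvals rule of Aziz and Lee~\cite{AL20} satisfies Rank-PJR+. We reuse their budget argument. Aziz and Lee~\cite{AL22} characterized the PSC committees by a procedure that meets the smallest demands first, and our Lemma~\ref{lem:districts} is a variant of it. Rank-JR is known to behave worse than PSC with respect to committee monotonicity~\cite{ALPPR} and reconfiguration~\cite{DP}. The closest work to ours is~\cite{ZMB}. Besides the computations above, it shows that an individual committee can satisfy Rank-PJR+ without being stable, and conversely. Our lower bounds apply to all committees of an election at once.

\section{Preliminaries}\label{sec:prelim}

An election has a set $N$ of $n$ voters, each with a strict ranking $\succ_i$ of a set $C$ of $m$ alternatives. We write $\tp_r(i)$ for the $r$ alternatives that voter $i$ ranks highest, and call such sets \emph{prefixes}. A \emph{committee} is a set of $k$ alternatives, where $1\le k<m$. We write $c\succ_i W$ if $i$ ranks $c$ above every member of $W$.

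\begin{definition}[Instability]
The instability of a set $W\subsetneq C$ is
$\inst(W)=\max_{c\notin W}\frac1n|\{i\in N: c\succ_i W\}|$.
The set is \emph{$\alpha$-undominated} if $\inst(W)<\alpha$, and a CWS if $\inst(W)<1/2$.
\end{definition}

Let $\alpha(m,k)$ be the supremum, over elections with $m$ alternatives, of the least instability of a committee, and let $\alpha(k)=\sup_m\alpha(m,k)$. For an axiom $\cA$, define $\alpha_{\cA}(m,k)$ and $\alpha_{\cA}(k)$ in the same way, minimizing only over committees that satisfy $\cA$. If every ranking is cast once, then every committee has instability $1/(k+1)$, so all of these quantities are at least $1/(k+1)$~\cite{ZMB}. The known upper bounds that we use are
\begin{equation}\label{eq:known}
\alpha(k)\le\frac{4.911}{k}
\qquad\text{and}\qquad
\alpha(k)\le\gamma_k:=\min_{0\le\beta\le1}\bigl(\beta+(1-\beta)^k\bigr);
\end{equation}
see~\cite{SNL} and~\cite[Theorems 3 and 4]{CRW}. For $k\ge2$, the minimum is attained in $(0,1)$, and $\gamma_k=1-(k-1)/k^{k/(k-1)}\le(1+\ln k)/k$.

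\begin{definition}[Rank-PJR+ and Rank-JR~\cite{BP}]
A set $W$ satisfies Rank-PJR+ with quota $q$ if the following holds for all $r\in[m]$, $c\notin W$, and integers $\ell\ge1$. Whenever a group $N'$ of at least $\ell q$ voters has $c\in\tp_r(i)$ for all $i\in N'$,
\[
\Bigl|W\cap\bigcup_{i\in N'}\tp_r(i)\Bigr|\ge\ell .
\]
It satisfies Rank-JR with quota $q$ if this holds for $\ell=1$.
\end{definition}

The default is the \emph{Hare quota} $q=n/k$, as in~\cite{BP,ZMB}. For Rank-JR we also consider the \emph{Droop quota} $q=\lfloor n/(k+1)\rfloor+1$, with which the axiom is still always satisfiable by the expanding approvals rule~\cite{AL20}. We use rank-priceability in the form given in~\cite{ZMB}.

\begin{definition}[Rank-priceability]
A committee $W$ is rank-priceable if there are a price $\tau>0$ and payments $f_{i,w}\ge0$ such that each voter pays at most $1/n$ in total, each $w\in W$ receives exactly $\tau$, and for all $c\notin W$ and $r\in[m]$,
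\[
\sum_{i:\,c\in\tp_r(i)}\Bigl(\frac1n-\sum_{w\in W\cap\tp_r(i)}f_{i,w}\Bigr)\le\tau .
\]
\end{definition}

We call Rank-JR and Rank-PJR+ with the Hare quota, together with rank-priceability, the \emph{rank-based axioms}. Each can always be satisfied~\cite{BP}; Appendix~\ref{app:tradeoff} recalls why. Given $W$, let $U_r(c)$ be the set of voters $i$ with $c\in\tp_r(i)$ and $W\cap\tp_r(i)=\varnothing$. Each rank-based axiom implies
\begin{equation}\label{eq:weak}
|U_r(c)|\le n/k\qquad\text{for all $c\notin W$ and $r\in[m]$.}
\end{equation}
For the first two axioms this is immediate. For rank-priceability, each voter in $U_r(c)$ contributes $1/n$ to a sum of nonnegative terms that is at most $\tau\le1/k$.

\section{Stability under rank-based proportionality}\label{sec:rank}

All of our lower bounds come from one family of elections, which we describe first. Proofs omitted from this section and the next appear in Appendix~\ref{app}.

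\subsection{A chain construction}

We arrange blocks of voters along a path, so that any two neighbors form a quota and make a Rank-JR demand. The demands arise at increasing ranks. A challenger $c$ appeals to every second block, but at a different rank each time, so it need not be elected. A committee that pleases any of these blocks must either spend an extra seat on the path or leave its last block unrepresented. We then connect the last blocks of several paths, so that neither option is affordable on all of them.

The parameters are integers $g,L\ge1$, $f\ge0$, $e\in\{0,1\}$, and $q\ge2$, where $q=2$ or $g=1$. The voters are divided into blocks as follows.
\begin{itemize}
\item There are $g$ \emph{chains}. Each has blocks $P_1,Z_1,\dots,P_L,Z_L$ with $|P_j|=q-1$ and $|Z_j|=1$. Each also has its own alternatives $a_1,\dots,a_L,b_1,\dots,b_L$ and its own \emph{challenger} $c$.
\item If $e=1$, there is an extra block $E$ of $q-1$ voters.
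\item There are $f$ \emph{isolated} blocks of $q$ voters, each with its own favorite alternative.
\end{itemize}
The $g$ blocks $Z_L$, together with $E$ if present, are the $t=g+e$ \emph{terminal} blocks. Any two of them contain exactly $q$ voters in total. For each pair of terminal blocks we add one alternative, called a \emph{link} of both blocks.

The ballots begin as shown below, where $*^{\,j}$ stands for $j$ new \emph{filler} alternatives created for that block alone.
\[
\begin{array}{ll}
P_j: & *^{\,3j-3}\succ b_j\succ c\succ a_j\\[2pt]
Z_j\ (j<L): & *^{\,3j-1}\succ a_j\succ b_{j+1}\\[2pt]
Z_L: & *^{\,3L-1}\succ a_L\succ\text{its $t-1$ links}\\[2pt]
E: & *^{\,3L}\succ\text{its $t-1$ links}\\[2pt]
\text{isolated block}: & \text{its favorite}
\end{array}
\]
Each ballot continues with the challengers not yet listed, and then with all remaining alternatives in any order. A chain has $\sum_{j=1}^L(6j-4)=3L^2-L$ fillers, so the election has
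\begin{equation}\label{eq:size}
n=(gL+f)q+e(q-1)\ \text{ voters and }\ m_0=g(3L^2+L+1)+3eL+\tbinom t2+f\ \text{ alternatives.}
\end{equation}
Appending further alternatives to the bottom of every ballot gives any $m\ge m_0$ and affects none of the arguments below.

Within a chain, let $X_j$ consist of $b_j$ and the fillers of $P_j$, and let $Y_j$ consist of $a_j$ and the fillers of $Z_j$. The sets $X_1,Y_1,\dots,X_L,Y_L,\{c\}$ partition the alternatives of the chain. We say that $W$ \emph{exposes} the chain if it is disjoint from $\{c\}\cup X_1\cup\dots\cup X_L$. Block $P_j$ ranks only $X_j$ above $c$, so in an exposed chain all $L(q-1)$ voters of $P_1,\dots,P_L$ prefer $c$ to every member of $W$.

\begin{lemma}\label{lem:chain}
Let $W$ satisfy Rank-JR with quota $q$. Then $W$ contains at least $L$ alternatives of each chain. If $W$ meets the set $Y_L$ of a chain that it does not expose, then it contains at least $L+1$ alternatives of that chain.
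\end{lemma}

\begin{proof}
The $q$ voters of $P_j\cup Z_j$ have $a_j$ in their top $3j$. For $j\ge2$, the $q$ voters of $Z_{j-1}\cup P_j$ have $b_j$ in their top $3j-2$. Taking the unions of these prefixes, Rank-JR shows that $W$ meets
\[
X_j\cup Y_j\cup\{c\}\quad(1\le j\le L)
\qquad\text{and}\qquad
Y_{j-1}\cup X_j\quad(2\le j\le L).
\]

If $c\in W$, then $W$ meets the $L$ disjoint sets $\{c\},\,Y_1\cup X_2,\dots,Y_{L-1}\cup X_L$. All of them are disjoint from $Y_L$, so both claims follow.

If $c\notin W$, then $W$ meets the $L$ disjoint sets $X_j\cup Y_j$, which proves the first claim. If $W$ also meets $Y_L$ and some $X_i$, then it meets each of
\[
X_1\cup Y_1,\ \dots,\ X_{i-1}\cup Y_{i-1},\quad X_i,\quad Y_i\cup X_{i+1},\ \dots,\ Y_{L-1}\cup X_L,\quad Y_L .
\]
These are $(i-1)+1+(L-i)+1=L+1$ disjoint sets.
\end{proof}

\begin{lemma}\label{lem:exposed}
If $W$ satisfies Rank-JR with quota $q$ and $|W|<gL+f+\lfloor t/2\rfloor$, then $W$ exposes some chain. In particular, $\inst(W)\ge L(q-1)/n$.
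\end{lemma}

\begin{proof}
Suppose that no chain is exposed. Call a terminal block \emph{covered} if $W$ meets its top $3L$, and let $v$ be the number of covered terminal blocks. The top $3L$ of $Z_L$ is $Y_L$, and the top $3L$ of $E$ consists of its own fillers. Rank-JR at $r=1$ forces the favorite of each isolated block into $W$. Together with Lemma~\ref{lem:chain}, this gives at least $gL+f+v$ members of $W$ that are not links.

Now take two uncovered terminal blocks. They contain $q$ voters who share a link in their top $3L+t-1$, so $W$ contains a link of at least one of the two blocks. Hence all but at most one of the $t-v$ uncovered terminal blocks have an elected link. A link belongs to only two blocks, so $W$ contains at least $\lfloor(t-v)/2\rfloor$ links. In total,
\[
|W|\ge gL+f+v+\lfloor(t-v)/2\rfloor\ge gL+f+\lfloor t/2\rfloor,
\]
a contradiction.
\end{proof}

\subsection{Tight bounds for the Hare quota}

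A chain of length $L$ uses $O(L^2)$ alternatives and gives its challenger the support of $\Omega(L)$ quotas. This square-root relationship is the best possible.

\begin{theorem}\label{thm:main}
Let $\cA$ be a rank-based axiom. For all $m>k\ge1$,
\[
\frac1{20}\min\Bigl\{1,\frac{\sqrt{m-k}}{k}\Bigr\}\ \le\ \alpha_{\cA}(m,k)\ \le\ \min\Bigl\{1,\frac{2\sqrt{m-k}}{k}\Bigr\}.
\]
The upper bound holds for the instability of every committee that satisfies $\cA$.
\end{theorem}

\begin{proof}
For the lower bound, let $x=\min\{k,\sqrt{m-k}\}$ and $L=\lfloor x/5\rfloor$. If $L=0$, then $x/(20k)<1/(k+1)$ and the claim is immediate. Otherwise, use the construction with $q=2$, $g=3$, $e=1$, and $f=k-1-3L\ge0$. By~\eqref{eq:size},
\[
n=2k-1\qquad\text{and}\qquad m_0=k+9L^2+3L+8\le k+20L^2\le m .
\]
Since $n/k<2$, inequality~\eqref{eq:weak} shows that any committee $W$ satisfying $\cA$ satisfies Rank-JR with quota $2$. As $gL+f+\lfloor t/2\rfloor=k+1$, Lemma~\ref{lem:exposed} gives $\inst(W)\ge L/(2k-1)\ge x/(20k)$, where we used $L\ge x/10$.

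For the upper bound, let $W$ satisfy $\cA$ in an arbitrary election, and let $U_r$ be the set of voters with no member of $W$ in their top $r$. Each such voter lies in $U_r(c)$ for exactly $r$ alternatives $c\notin W$. Thus~\eqref{eq:weak} gives $r|U_r|\le(m-k)n/k$.

Fix $c\notin W$. A voter $i$ with $c\succ_i W$ who ranks $c$ in position $j$ lies in $U_j(c)$, and also lies in $U_r$ if $j\ge r$. The number of voters with $c\succ_i W$ is therefore at most
\[
\sum_{j<r}|U_j(c)|+|U_r|\le\Bigl(r-1+\frac{m-k}{r}\Bigr)\frac nk .
\]
Taking $r=\lceil\sqrt{m-k}\,\rceil$ completes the proof.
\end{proof}

For Rank-JR and Rank-PJR+, two chains suffice and give a better constant.

\begin{corollary}\label{cor:explicit}
Let $L\ge1$ be an integer, $k\ge2L$, and $m\ge k+6L^2+3$. There is an election with $2k$ voters and $m$ alternatives in which every Rank-JR committee, and hence every Rank-PJR+ committee, has instability at least $L/(2k)$. For $k=2L$, this bound is $1/4$.
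\end{corollary}

\begin{proof}
Take $q=g=2$, $e=0$, and $f=k-2L$. Then $n/k=2$, $m_0=k+6L^2+3$, and $gL+f+\lfloor t/2\rfloor=k+1$. Apply Lemma~\ref{lem:exposed}.
\end{proof}

Taking $L=7$ and using~\eqref{eq:known} gives a concrete negative answer to the question of~\cite{ZMB}:
\[
\alpha(311,14)\le\gamma_{14}<0.243<\tfrac14\le\alpha_{\text{Rank-PJR+}}(311,14).
\]
That paper also asks whether an additional axiom can exclude every $\frac2{k+1}$-undominated committee. Taking $L=4$ shows that Rank-PJR+ can do so whenever $k\ge8$ and $m\ge k+99$. For large $k$, this happens even in the range $k\ge8m/9$, where~\cite{ZMB} proves that such committees always exist. At $m=\lfloor9k/8\rfloor$, Theorem~\ref{thm:main} shows that the axiom raises the optimal instability from $\Theta(1/k)$ to $\Theta(1/\sqrt k)$.

\subsection{The Droop quota}

The Hare quota leaves enough slack to repair one chain, which is why we needed several. The Droop quota can leave none, and a single chain can then hold most of the electorate.

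\begin{theorem}\label{thm:droop}
For all integers $k,q\ge2$, there is an election with $n=(k+1)q-1$ voters, $3k^2+4k+2$ alternatives, and an alternative $c$ such that:
\begin{enumerate}
\item $c$ is a Condorcet winner, and every committee containing $c$ is $\frac1k$-undominated;
\item every committee $W$ satisfying Rank-JR with the Droop quota omits $c$, and $c\succ_i W$ for at least $n-k$ voters $i$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:example} is the case $k=2$, $q=100$. Letting $q$ grow shows that the optimal worst-case instability under this axiom is exactly $1$ for every $k\ge2$. In particular, no committee size guarantees a CWS that satisfies it.

\subsection{Relaxing the quota}

One way to recover stability is to promise proportionality for fewer seats. For an integer $1\le s\le k$, consider the quota $n/(k+1-s)$, so that $s=1$ is the Hare quota.

\begin{theorem}\label{thm:tradeoff}
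Let $1\le s\le k$ be integers, and let $\cA$ be Rank-JR or Rank-PJR+ with quota $n/(k+1-s)$. Then
\[
\frac1{8s}\le\alpha_{\cA}(k)\le\alpha(s)\le\frac{4.911}{s}.
\]
\end{theorem}

A guarantee of $O(1/k)$ therefore requires $s=\Omega(k)$. In other words, it is necessary and sufficient to inflate the quota by a constant factor greater than one.

\section{Beyond rank cutoffs: solid coalitions}\label{sec:psc}

The chains rely on comparing positions across different ballots. PSC makes demands only when entire prefixes coincide, and we now show that such demands leave room for stability. For a nonempty set $S\subseteq C$, let $N_S=\{i\in N:\tp_{|S|}(i)=S\}$ be its \emph{solid coalition}.

\begin{definition}[PSC~\cite{Dummett}]
A committee $W$ satisfies Hare-PSC if $|W\cap S|\ge\min\{\ell,|S|\}$ for all nonempty $S\subseteq C$ and $\ell\in[k]$ with $|N_S|\ge\ell n/k$. It satisfies Droop-PSC if the same holds whenever $|N_S|>\ell n/(k+1)$.
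\end{definition}

\begin{theorem}\label{thm:psc}
For $m>k\ge2$, every election has a Hare-PSC committee of instability at most $\gamma_k$, and a Droop-PSC committee of instability at most $(k\gamma_k+1)/(k+1)$.
\end{theorem}

The first step is to replace the overlapping demands of PSC by $k$ \emph{districts}, each of which fills one seat from a list of its own. A \emph{transversal} of lists $S_1,\dots,S_k$ is a set of $k$ distinct alternatives $w_1,\dots,w_k$ with $w_j\in S_j$.

\begin{lemma}\label{lem:districts}
Let $k\le\Lambda<k+1$. There are lists $S_1,\dots,S_k\subseteq C$ that have a transversal, and weights $\pi_{ij}\ge0$ for $i\in N$ and $j\in[k]$, such that:
\begin{enumerate}
\item $\sum_i\pi_{ij}=1$ for every $j$, and $\sum_j\pi_{ij}\le\Lambda/n$ for every $i$;
\item if $\pi_{ij}>0$, then $S_j$ is a prefix of voter $i$;
\item every transversal $W$ has $|W\cap S|\ge\min\{\ell,|S|\}$ for all nonempty $S$ and $\ell\in[k]$ with $|N_S|\ge\ell n/\Lambda$.
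\end{enumerate}
\end{lemma}

For $D\subseteq N$, write $\pi(D)=\sum_{i\in D}\sum_j\pi_{ij}$, so that $\pi(N)=k$. The second step finds a transversal that is stable with respect to this weight.

\begin{lemma}\label{lem:fixed}
Let $k\ge2$. The lists of Lemma~\ref{lem:districts} have a transversal $W$ such that $\pi(\{i:c\succ_iW\})\le k\gamma_k$ for every $c\notin W$.
\end{lemma}

\begin{proof}
Let $\beta\in(0,1)$ attain the minimum in~\eqref{eq:known}, and fix $\varepsilon\in(0,1)$. For a distribution $y$ on $C$, let $t_i^y$ be the top $\beta$ portion of $y$ according to voter $i$, rescaled to have mass one:
\[
t_i^y(a)=\frac1\beta\Bigl(\min\Bigl\{\beta,\sum_{a'\succeq_i a}y(a')\Bigr\}-\min\Bigl\{\beta,\sum_{a'\succ_i a}y(a')\Bigr\}\Bigr).
\]
Obtain $z_{ij}^y$ from $t_i^y$ by moving all mass outside $S_j$ to one fixed member of $S_j$. Then $z_j^y=\sum_i\pi_{ij}z_{ij}^y$ is a distribution on $S_j$ that depends continuously on $y$. Let $u$ be the uniform distribution on $C$. By Brouwer's theorem, there is a distribution $y$ with
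\begin{equation}\label{eq:fixed}
y=\frac{1-\varepsilon}{k}\sum_{j=1}^k z_j^y+\varepsilon u .
\end{equation}

Let $T_i$ be the shortest prefix of voter $i$ with $y(T_i)\ge\beta$, and let $H_i$ be $T_i$ without its last alternative. If $a\in H_i\cap S_j$, then $z_{ij}^y(a)\ge t_i^y(a)=y(a)/\beta$. Evaluating~\eqref{eq:fixed} at $a$ and dividing by $y(a)>0$ gives
\begin{equation}\label{eq:high}
\sum_{(i,j):\,a\in H_i\cap S_j}\pi_{ij}\le\frac{k\beta}{1-\varepsilon}\qquad\text{for every }a\in C.
\end{equation}

Now let each district $j$ independently draw $x_j\in S_j$ from $z_j^y$. Call voter $i$ \emph{missed} if no $x_j$ lies in $T_i$. By~\eqref{eq:fixed}, $\frac1k\sum_jz_j^y(T_i)\ge\beta-\varepsilon$. The AM--GM inequality then gives
\[
\Pr[i\text{ is missed}]=\prod_{j=1}^k\bigl(1-z_j^y(T_i)\bigr)\le(1-\beta+\varepsilon)^k .
\]
We can therefore fix an outcome in which the missed voters have weight at most $k(1-\beta+\varepsilon)^k$.

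The draws need not be distinct. However, assigning each drawn alternative to one district that drew it shows that $\{x_1,\dots,x_k\}$ is a transversal of a subfamily of the lists. Such partial transversals are the independent sets of a matroid~\cite{EF}, which here has rank $k$. Hence some transversal $W$ contains $x_1,\dots,x_k$.

Suppose that $c\succ_iW$, that $i$ is not missed, and that $\pi_{ij}>0$. Since $W$ meets $T_i$, we have $c\in H_i$. Since $W$ meets $S_j$, which is a prefix of $i$, we also have $c\in S_j$. By~\eqref{eq:high}, every $c\notin W$ satisfies
\[
\pi(\{i:c\succ_iW\})\le\frac{k\beta}{1-\varepsilon}+k(1-\beta+\varepsilon)^k .
\]
There are finitely many transversals, so letting $\varepsilon\to0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:psc}]
For Hare-PSC, take $\Lambda=k$. For Droop-PSC, take $\Lambda<k+1$ so close to $k+1$ that, for each $\ell\in[k]$, every integer greater than $\ell n/(k+1)$ is at least $\ell n/\Lambda$. In either case, the transversal $W$ from Lemma~\ref{lem:fixed} satisfies the axiom by part 3 of Lemma~\ref{lem:districts}.

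Fix $c\notin W$ and let $D=\{i:c\succ_iW\}$. The quantities $\Lambda/n-\sum_j\pi_{ij}$ are nonnegative and sum to $\Lambda-k$ over all voters. Hence $|D|\Lambda/n\le\pi(D)+\Lambda-k$, and so
\[
\frac{|D|}{n}\le1-\frac{k(1-\gamma_k)}{\Lambda}.
\]
The right side equals $\gamma_k$ when $\Lambda=k$, and is at most $(k\gamma_k+1)/(k+1)$ when $\Lambda<k+1$.
\end{proof}

Both bounds in Theorem~\ref{thm:psc} are nonincreasing in $k$. Since $\gamma_5<0.466$ and $(7\gamma_7+1)/8<0.459$, we obtain the following.

\begin{corollary}
Every election with $m>k$ has a CWS of size $k$ that satisfies Hare-PSC if $k\ge5$, and one that satisfies Droop-PSC if $k\ge7$.
\end{corollary}

\section{Conclusions}

We determined the worst-case cost of rank-based proportionality for stability up to a constant factor, and showed that the cost of PSC is at most logarithmic. Table~\ref{tab:summary} collects the bounds for an unrestricted number of alternatives. Adding seats drives instability to zero under PSC, but not under Rank-JR or Rank-PJR+ with the Hare quota.

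\begin{table}[h]
\centering
\caption{Optimal worst-case instability for $k\ge2$ and unrestricted $m$.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
Axiom & Quota & Instability\\
\midrule
None~\cite{JMW} & -- & $\Theta(1/k)$\\
PSC & Hare or Droop & $O(\log k/k)$\\
Rank-JR, Rank-PJR+ & $n/(k+1-s)$ & $\Theta(1/s)$\\
Rank-JR, Rank-PJR+ & Hare & at least $\lfloor k/2\rfloor/(2k)$\\
Rank-JR & Droop & $1$\\
\bottomrule
\end{tabular}
\end{table}

Two questions remain open. First, our lower bound for the Hare quota does not exceed $1/4$ for large $k$, so it does not decide whether a large enough committee can always be both a CWS and Rank-PJR+. Second, we do not know whether the logarithm in the bound for PSC is needed. Without an axiom, it is removed by recursing on the missed voters~\cite{JMW,CRW}. Under PSC, the seats that those voters would need may already have been filled.

\begin{thebibliography}{99}
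\small
\bibitem{AEFLS} H.~Aziz, E.~Elkind, P.~Faliszewski, M.~Lackner, and P.~Skowron. The Condorcet principle for multiwinner elections: From shortlisting to proportionality. \emph{IJCAI}, 2017.
\bibitem{ALPPR} H.~Aziz, P.~Lederer, D.~Peters, J.~Peters, and A.~Ritossa. Committee monotonicity and proportional representation for ranked preferences. arXiv:2406.19689, 2024.
\bibitem{AL20} H.~Aziz and B.~E. Lee. The expanding approvals rule: Improving proportional representation and monotonicity. \emph{Social Choice and Welfare}, 54, 2020.
\bibitem{AL22} H.~Aziz and B.~E. Lee. A characterization of proportionally representative committees. \emph{Games and Economic Behavior}, 133, 2022.
\bibitem{BP} M.~Brill and J.~Peters. Robust and verifiable proportionality axioms for multiwinner voting. \emph{EC}, 2023. arXiv:2302.01989.
\bibitem{CLRVW} M.~Charikar, A.~Lassota, P.~Ramakrishnan, A.~Vetta, and K.~Wang. Six candidates suffice to win a voter majority. \emph{STOC}, 2025.
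\bibitem{CRW} M.~Charikar, P.~Ramakrishnan, and K.~Wang. An exposition of five candidates suffice for a majority. arXiv:2606.14666, 2026.
\bibitem{DP} C.~Dong and J.~Peters. All's fair that ends fair? Reconfiguring proportional committees with ordinal preferences. arXiv:2612.13647, 2026.
\bibitem{Dummett} M.~Dummett. \emph{Voting Procedures}. Oxford University Press, 1984.
\bibitem{EF} J.~Edmonds and D.~R. Fulkerson. Transversals and matroid partition. \emph{Journal of Research of the National Bureau of Standards}, 69B, 1965.
\bibitem{ELS} E.~Elkind, J.~Lang, and A.~Saffidine. Condorcet winning sets. \emph{Social Choice and Welfare}, 44(3), 2015.
\bibitem{JMW} Z.~Jiang, K.~Munagala, and K.~Wang. Approximately stable committee selection. \emph{STOC}, 2020.
\bibitem{SNL} H.~Song, T.~Nguyen, and Y.-S. Lin. A few good choices. \emph{SODA}, 2026. arXiv:2506.22133.
\bibitem{ZMB} I.~Zilberstein, R.~Martins, and R.~E. Berker. MILP the gap: An automated reasoning approach to Condorcet's paradox. arXiv:2604.19851, 2026.
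\end{thebibliography}

\appendix
\section{Omitted proofs from Sections~\ref{sec:rank} and~\ref{sec:psc}}\label{app}

\subsection{Proof of Theorem~\ref{thm:droop}}

\begin{proof}
Use the construction with $g=e=1$, $L=k$, and $f=0$. By~\eqref{eq:size}, there are $n=(k+1)q-1$ voters and $3k^2+4k+2$ alternatives, and the Droop quota is $q$. Let $c$ be the unique challenger.

An alternative is ranked above $c$ only where it occurs in the displayed beginning of a ballot. For each alternative other than $c$, this happens on at most $q$ ballots. Since $q<n/k\le n/2$, the first claim follows.

Let $W$ be a committee satisfying Rank-JR with quota $q$. We have $gL+f+\lfloor t/2\rfloor=k+1$, so $W$ exposes the chain by Lemma~\ref{lem:exposed}. Thus $c\notin W$, and $c\succ_iW$ for all $i\in P_1\cup\dots\cup P_k$. By Lemma~\ref{lem:chain}, all $k$ members of $W$ belong to the chain. Block $E$ ranks only its own fillers and the link above $c$, so $c\succ_iW$ for all $i\in E$ as well. This leaves only the $k$ voters of $Z_1,\dots,Z_k$.
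\end{proof}

\subsection{Proof of Theorem~\ref{thm:tradeoff}}\label{app:tradeoff}

We first record the budget argument behind the expanding approvals rule~\cite{AL20,BP}.

\begin{lemma}\label{lem:budget}
Give each voter a budget of $h/n$. Suppose that in rounds $r=1,\dots,m$, voters pay only for members of $W$ in their top $r$, and that no alternative receives more than $1$ in total. Suppose also that at the end of each round $r$, for each $c\notin W$, the voters with $c$ in their top $r$ hold less than $1$ in total. Then $W$ satisfies Rank-PJR+ with quota $n/h$.
\end{lemma}

\begin{proof}
Let $N'$ be a group of at least $\ell n/h$ voters who have some $c\notin W$ in their top $r$. They start with at least $\ell$ and hold less than $1$ after round $r$. They have therefore paid more than $\ell-1$, and so they have paid for at least $\ell$ members of $W\cap\bigcup_{i\in N'}\tp_r(i)$.
\end{proof}

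For $h=k$, buying affordable alternatives at price $1$ in each round meets these conditions. Spending the leftover money afterwards on arbitrary further alternatives gives a committee that satisfies Rank-PJR+ and, after dividing all payments by $k$, is rank-priceable with $\tau=1/k$.

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Let $h=k+1-s$. We begin with the lower bound. If $h<2s$, then $k+1<3s$, and the bound $1/(k+1)$ suffices. Otherwise, take $q=2$, $g=2s$, $e=0$, $L=\lfloor h/(2s)\rfloor$, and $f=h-2sL$, appending alternatives if necessary so that $m>k$. Then $n=2h$, the quota $n/h$ equals $2$, and $gL+f+\lfloor t/2\rfloor=h+s=k+1$. Since $L\ge h/(4s)$, Lemma~\ref{lem:exposed} shows that every committee satisfying $\cA$ has instability at least $L/(2h)\ge1/(8s)$.

For the upper bound, fix an election and a set $R$ of $s$ alternatives with $\inst(R)\le\alpha(s)$. Adding alternatives to a set preserves Rank-PJR+ and cannot increase instability. It therefore suffices to find a suitable set of size at most $k$.

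Give each voter $h/n$, start with $B=\varnothing$, and perform two steps in each round $r=1,\dots,m$.
\begin{enumerate}
\item If no member of $R$ has been paid yet, and some voter with money left has a member of $R$ in her top $r$, then one such voter pays that member a positive amount of at most $1$.
\item While there is some $c\notin R\cup B$ such that the voters with $c$ in their top $r$ hold at least $1$, they pay exactly $1$ for $c$, and $c$ is added to $B$.
\end{enumerate}

If a payment is ever made in step 1, then less than $h$ is spent on $B$, so $|B|\le h-1$. The set $R\cup B$ has size at most $k$, satisfies Rank-PJR+ by Lemma~\ref{lem:budget}, and has instability at most $\inst(R)$.

Otherwise, at the start of each round $r$, every voter with a member of $R$ in her top $r$ has no money left. Lemma~\ref{lem:budget} then applies to $B$ alone, and $|B|\le h\le k$. Moreover, every voter has paid for a member of $B$ that she ranks above all of $R$. Thus $c\succ_iB$ implies $c\succ_iR$, and $\inst(B)\le\inst(R)$.

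The last inequality of the theorem is~\eqref{eq:known}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:districts}}

\begin{proof}
Give each voter a budget of $\Lambda/n$, and process the nonempty sets $S\subseteq C$ in order of nondecreasing size. During the turn of $S$, keep opening districts with list $S$ as long as both of the following hold:
\begin{itemize}
\item the voters of $N_S$ hold at least $1$ in total;
\item the lists opened so far, followed by one more copy of $S$, have a transversal.
\end{itemize}
When district $j$ is opened, the voters of $N_S$ pay exactly $1$ in total, and $\pi_{ij}$ is the payment of voter $i$. Parts 1 and 2, and the existence of a transversal, hold by construction.

At most $k$ districts are opened, because $\Lambda<k+1$. The last set processed is $C$, for which $N_C=N$. While fewer than $k$ districts are open, both conditions hold for $C$, because $\Lambda\ge k$ and $m>k$. Hence exactly $k$ districts are opened.

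For part 3, let $W=\{w_1,\dots,w_k\}$ be a transversal with $w_j\in S_j$, and suppose $|N_S|\ge\ell n/\Lambda$. Consider the end of the turn of $S$, when districts $1,\dots,d$ are open.

If the second condition fails, then $S\subseteq\{w_1,\dots,w_d\}$, since any other member of $S$ could represent the new copy of $S$. So $|W\cap S|=|S|$.

Otherwise the first condition fails. The coalition $N_S$ started with at least $\ell$, so it has paid more than $\ell-1$, and has therefore contributed to at least $\ell$ of the first $d$ districts. For each such district $j$, the sets $S_j$ and $S$ are prefixes of a common voter and $|S_j|\le|S|$. Hence $w_j\in S_j\subseteq S$, and $|W\cap S|\ge\ell$.
\end{proof}

\end{document}
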